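\documentclass[onecolumn,aps,prl]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Unbiased free energies from metadynamics with inertia, memory and finite hills}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study metadynamics at constant deposition rate when the collective variables
obey a generalized Langevin equation and the hills may have finite height. For
kernels with finitely many Fourier modes we prove that there is a unique
stationary state, which is approached from every initial condition faster than
any power of time. This holds for purely inertial motion in one variable, and in
any number of variables if they have an arbitrarily weak direct diffusion. No
formula for the stationary state is available. Nevertheless, for periodic
variables the estimate of a free energy spanned by these modes is exactly
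unbiased, at every deposition rate. We compute the leading term of its error,
and show that between reflecting walls finite hills do produce a bias.
\end{abstract}

\maketitle

Many methods for computing free energies drive the system out of equilibrium
with a potential that depends on its own past. In metadynamics \cite{lp}, as in
Wang-Landau sampling \cite{wl}, this potential is a sum of hills left along the
trajectory of a few collective variables (CVs), and its negative serves as an
estimate of the free energy. When the height of the hills decreases to zero,
convergence can be studied by averaging over the motion of the CVs
\cite{dpv,fort,br}. When the height is constant the system remains out of
equilibrium, and a different justification is needed.

Such a justification was given by Bussi, Laio and Parrinello \cite{blp} for
overdamped CVs and continuous deposition. They found a stationary distribution
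in which the error of the estimate is a centered Gaussian field independent of
the position. Gaussian stationary states were later constructed rigorously for
self-repelling diffusions on the line \cite{ttv} and on the circle \cite{bcg}.
For kernels with finitely many modes on a compact manifold, Bena\"im and
Gauthier \cite{bg} proved uniqueness and exponential convergence, and L\"orler
\cite{lor} improved the rates. Jourdain, Leli\`evre and Zitt \cite{jlz} deduced
that the time-averaged potential converges to minus the free energy, proved the
same for a lattice model, and showed that a bias can appear if the CVs do not
have a closed dynamics. All these convergence results start from an explicit
stationary distribution. A case without one, a kernel of rank one on the circle
acting on a diffusion or on a velocity jump process, was treated by Gauthier and
Monmarch\'e \cite{gm}.

The reduced dynamics of a CV has in general both inertia and memory \cite{zw}.
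In Ref.~\cite{blp} these were neglected on the basis of numerical tests. The
difficulty in keeping them is that the Gaussian solution is lost, so that even
the stability of the algorithm is in doubt. In this Letter we prove stability
and ergodicity without using a formula for the stationary state. A symmetry
argument then shows that the estimate remains exactly unbiased for periodic
CVs, however large the mass, the memory time, the height of the hills or the
number of walkers. The expression for the error does change, and we derive its
new form for slow deposition. As in Refs.~\cite{bg,lor}, the kernel has finitely
many modes.

We take the CVs $s$ on the torus $\Omega=(\mathbb{R}/2\pi\mathbb{Z})^d$, with
$\int ds=1$, and set the temperature to one. Each component $s_\alpha$ is
coupled to a vector $p_\alpha\in\mathbb{R}^r$, which holds its momentum and the
auxiliary variables that represent the memory \cite{cbp}. Let $F$ be a smooth
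free energy, $V_t$ the bias potential and $\Phi_t=F+V_t$. The equation of motion
is
\begin{equation}
d\begin{pmatrix}s_\alpha\\ p_\alpha\end{pmatrix}
=-M\begin{pmatrix}\partial_\alpha\Phi_t(s)\\ p_\alpha\end{pmatrix}dt
+\sqrt{M+M^T}\,dB_\alpha ,\qquad
M=\begin{pmatrix}D_0&-b^T\\ b'&A\end{pmatrix},
\label{gle}
\end{equation}
where the $B_\alpha$ are independent Brownian motions and $M$ is a constant
matrix. The hills are given by the kernel
\begin{equation}
g(s,s')=\sum_k g_ka_k(s)a_k(s'),\qquad g_k>0 .
\label{kernel}
\end{equation}
Here the $a_k$ are finitely many real orthonormal functions with
$-\Delta a_k=\lambda_ka_k$ and $\lambda_k>0$, and we call their span
$\mathcal{E}$. The constant mode exerts no force and is omitted. We allow $N_w$
walkers $(s^i,p^i)$ with independent noises and a common bias \cite{rai}. Each
walker adds the hill $w\,g(\cdot,s^i)$ to $V$ at the times of its own Poisson
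clock of mean spacing $\tau$, and $\omega=w/\tau$ is the deposition rate. The
value $\tau=0$ stands for continuous deposition,
$\partial_tV=\omega\sum_ig(\cdot,s^i)$.

Throughout we assume one of the following two conditions.
\begin{itemize}
\item[(a)] $M+M^T$ is positive definite. The dimension $d$ and the space
$\mathcal{E}$ are arbitrary.
\item[(b)] $D_0=0$, $b=b'\neq0$, and $A+A^T$ is positive definite. Moreover
$d=1$, and $\mathcal{E}$ consists either of all trigonometric polynomials with
zero mean and degree at most $n_0$, or of all the even ones.
\end{itemize}
Case (a) contains the overdamped equation of Ref.~\cite{blp}, for which
$b=b'=0$. It also contains overdamped motion with memory, and inertial motion
with any direct diffusion $D_0>0$. Case (b) is purely inertial. For $r=1$ it is
the Langevin equation with mass $b^{-2}$ and friction rate $A$, and for $r>1$
the friction kernel can have in addition any finite number of exponential
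terms.

Following Ref.~\cite{blp}, we make the process Markovian by treating the error
as a dynamical variable. Let $\Pi$ be the orthogonal projection on $\mathcal{E}$
and put $\epsilon=V+\Pi F=\sum_k\epsilon_ka_k$. The free energy can be
represented by hills when
\begin{equation}
F-\int F\,ds\in\mathcal{E},
\label{repr}
\end{equation}
which is the solvability condition imposed in Ref.~\cite{blp}. In that case
$\epsilon$ is the error of the estimate $-V$, up to a constant. Let $z=(s,p)$
collect the variables of all the walkers, and let $L_\epsilon$ be the generator
of Eq.~\ref{gle} at fixed $\epsilon$. It preserves the distribution
$\mu_\epsilon\propto e^{-H}$, where $H=|p|^2/2+\sum_i\Phi(s^i)$. The process
$\xi=(z,\epsilon)$ has the generator
\begin{equation}
\G f=L_\epsilon f+\frac1\tau\sum_i
\big[f(z,\epsilon+\omega\tau g(\cdot,s^i))-f(z,\epsilon)\big],
\label{gen}
\end{equation}
with the difference quotient read as a derivative if $\tau=0$.

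Our main result is the following. \emph{In cases (a) and (b), for every smooth
$F$ and all $\omega>0$, $\tau\ge0$ and $N_w\ge1$, the process has a unique
stationary distribution $\bar P$, and all its moments are finite. Denote its
averages by $\langle\cdot\rangle$. For every initial state, every measurable $f$
of polynomial growth and every $n$,
\begin{equation}
\E f(\xi_t)=\langle f\rangle+o(t^{-n}),\qquad
\frac1t\int_0^tf(\xi_{t'})\,dt'\to\langle f\rangle\quad\text{almost surely.}
\label{main}
\end{equation}
If in addition Eq.~\ref{repr} holds and $g(s,s')$ depends only on $s-s'$, then}
\begin{equation}
\langle\epsilon(x)\rangle=0\qquad\text{\emph{for all }}x\in\Omega .
\label{unbiased}
\end{equation}
Thus both the ensemble average of $-V_t$ and its time average along one run
converge to $F-\int F\,ds$.

Equation~\ref{unbiased} follows from the first part. Under Eq.~\ref{repr} we
have $\nabla\Phi=\nabla\epsilon$, so that $F$ enters only through the initial
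condition, as was noticed in Ref.~\cite{blp}. The generator then commutes with a
simultaneous translation of the walkers and of $\epsilon$. Since $\bar P$ is
unique, it is invariant under these translations. Hence
$\langle\epsilon(x)\rangle$ is constant in $x$, and it vanishes because its
integral does.

This argument is needed because $\bar P$ does not have the product form of
Ref.~\cite{blp}. For example, for one walker in case (b) and under the
hypotheses of Eq.~\ref{unbiased}, the identities
$\langle\G H\rangle=\langle\G\Phi(s)\rangle=0$ give
$\langle p\cdot Ap\rangle=\operatorname{tr}A+\omega g(0,0)$ and
$\langle\dot s\,\epsilon'(s)\rangle=-\omega g(0,0)$. The walker is heated, and
its velocity is correlated with the error.

We now prove the first part, beginning with some elementary estimates. We fix an
arbitrary $\omega_0$ and take $\omega\le\omega_0$. The positive constants $c$
and $C$ may change from line to line and may depend on all the other parameters,
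but not on $\omega$ or on the state. Quantities with no time index refer to the
initial state when they occur beside an expectation. We measure the size of the
error by
\[
\|\epsilon\|^2=\sum_k\lambda_k\epsilon_k^2/g_k,\qquad R=(1+\|\epsilon\|^2)^{1/2}.
\]
Each derivative of $\Phi$ is $O(R)$, and for large $C_0$ the function $W=H+C_0R$
is at least one and comparable to $R+|p|^2$. The scalar product of $\epsilon$
and $g(\cdot,x)$ in this norm is $-\Delta\epsilon(x)$. Therefore, for $q\ge1$,
\begin{align}
\G R^q&=-q\omega R^{q-2}\Big[\sum_i\Delta\epsilon(s^i)+O(1)\Big],\label{GR}\\
\G H&=D_0\sum_i\Delta\epsilon(s^i)-\mathcal{D}+O(1),\label{GH}\\
\G W^q&\le W^{q-1}(CR-c|p|^2)\le CR^q-cW^q.\label{GW}
\end{align}
Here $\mathcal{D}=\nabla_zH\cdot M\nabla_zH$, summed over components and
walkers, is the dissipation. It is comparable to
$|p|^2+D_0\sum_i|\nabla\Phi(s^i)|^2$, and in Eq.~\ref{GW} the It\^o term is
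bounded using $\mathcal{D}\le CRW$. We shall also use Girsanov's theorem in the
following form. If a law $\PP^0$ is obtained from $\PP$ by changing the drift in
directions in which there is noise, its relative entropy $\mathcal{H}$ is at
most $C$ times the $\PP^0$ average of the time integral of the squared change.
For every event $\Gamma$,
\begin{equation}
\PP^0(\Gamma)\log[1/\PP(\Gamma)]\le\mathcal{H}+\log2 .
\label{entropy}
\end{equation}

The central step is a stability estimate, in the form of a drift condition over
a time that depends on the state \cite{mt94}. \emph{For each $q\ge4$ there are a
compact set $\mathcal{C}$ independent of $\omega$, a function $0\le U\le CW^q$
and integers $T=T(\xi)\ge1$ such that}
\begin{equation}
\E U(\xi_T)+c\,\omega\,\E\sum_{n=0}^{T-1}R_n^{q-2}\le U(\xi)
\qquad\text{\emph{for }}\xi\notin\mathcal{C}.
\label{drift}
\end{equation}
By Eq.~\ref{GR}, we have to show that in a large potential the walkers see a
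large positive curvature on average.

In case (a) the curvature cancels between Eqs.~\ref{GR} and \ref{GH}. We set
\[
U=R^q+\frac{q\omega}{D_0}R^{q-2}H+C_1\omega W+C_2 .
\]
The deposition term of $\G(R^{q-2}H)$ is $O(R^{q-2}+R^{q-3}|p|^2)$. Its second
part is absorbed by $R^{q-2}\mathcal{D}$ when $R$ is large, and by $C_1\G W$
otherwise, provided $C_1$ is large. For large $C_2$ we thus have $U\ge0$ and
$\G U\le\omega R^{q-2}(C-c\mathcal{D})$. The change of $R$ in unit time has
bounded moments. Hence Eq.~\ref{drift} holds with $T=1$ if
$\int_0^1\mathcal{D}_t\,dt\to\infty$ in probability as $\xi\to\infty$.

When $R$ stays bounded and $|p|\to\infty$ this is clear, since $p_t$ solves a
linear equation whose forcing is bounded in probability. Let $R\to\infty$, and
consider the event that $\int_0^1\mathcal{D}_t\,dt$ and
$\sup_{t\le1}\|\epsilon_t-\epsilon\|$ are both less than a given $K$. On this
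event the drift of $s^1$ and $\nabla\epsilon(s^1_t)$ are bounded in
$L^2(0,1)$. We remove that drift until $\int\mathcal{D}_t\,dt$ reaches $K$. The
Girsanov density has a bounded second moment, so the probability of the event is
at most $C_K$ times the square root of the probability that
$\int_0^1|\nabla\epsilon|^2dt\le C_K$ along a Brownian path. This tends to zero,
because the volume on which $|\nabla\epsilon|$ is below any fixed level does.
Indeed, every limit point of $\epsilon/R$ is a nonconstant analytic function.
This settles case (a).

In case (b) there is no such cancellation, and the curvature has to be estimated
directly. The relevant scale is $R^{2/3}$, the curvature of a well of unit depth
that is about to disappear at an inflection point. We prove three statements:
the negative part of the curvature is on average $O(R^{2/3})$, a walker cannot
stay near such an inflection point, and the modulus of the curvature is on
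average much larger than $R^{2/3}$.

After rotating $p$ and changing the unit of time, the velocity of a walker is
its first component $v=p_1$. For the first two statements we consider one
walker, keep the initial potential $\Phi$ fixed, and write, with
$\gamma=A_{11}>0$ and $h=v^2/2+\Phi(s)$,
\begin{equation}
dv=[-\Phi'(s)+u]\,dt+\sqrt{2\gamma}\,dB,\qquad
dh=(\gamma+uv)\,dt+\sqrt{2\gamma}\,v\,dB .
\label{vh}
\end{equation}
The force $u$ contains the friction and the new hills, and
$|u_t|\le C(|p_t|+\|\epsilon_t-\epsilon\|)$.

The first statement is that \emph{for large $R$, with $x^-=\max(-x,0)$,}
\begin{equation}
\E\int_0^1\epsilon_t''(s_t)^-dt\le CR^{2/3}\mathcal{K},\qquad
\mathcal{K}=1+\E\int_0^1|p_t|^2dt .
\label{negative}
\end{equation}
We may replace $\epsilon_t$ by $\epsilon$ at a cost $O(1)$. Let
$R^{1/3}\le\nu\le CR^{1/2}$, and let $J$ be one of the at most $2n_0$ arcs that
form the set $\epsilon''<-2\nu^2$. On $J$ we have $\Phi''\le-\nu^2$. Let
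$\Phi^*=\Phi(s^*)$ be the maximum of $\Phi$ on the closure of $J$, and define on
$J$
\[
\varrho(s)=\operatorname{sgn}(s-s^*)\sqrt{2[\Phi^*-\Phi(s)]},\qquad
\zeta_\pm=v\pm\varrho,\qquad
\Psi=\log\frac{\gamma/\nu+\zeta_+^2}{1+\zeta_-^2}.
\]
The function $\varrho$ is $C^1$ and $\varrho\varrho'=-\Phi'$. Concavity gives
$\Phi'^2\ge2\nu^2(\Phi^*-\Phi)$, and so $\varrho'\ge\nu$. By Eq.~\ref{vh},
$d\zeta_\pm=(\pm\varrho'\zeta_\pm+u)dt+\sqrt{2\gamma}\,dB$. With
$x=\zeta_+^2/(\gamma/\nu+\zeta_+^2)$, the drift of
$\log(\gamma/\nu+\zeta_+^2)$ is therefore at least
\[
2\nu x+2\nu(1-x)(1-2x)-|u|\sqrt{\nu/\gamma}\ge\frac\nu2-\frac{u^2}{2\gamma},
\]
while that of $-\log(1+\zeta_-^2)$ is at least $-|u|-2\gamma$. From
$\zeta_++\zeta_-=2v$ and $\zeta_+\zeta_-=2(h-\Phi^*)$ we also find
\[
|\Psi|\le C\log(2+|v|)+C\min\{\log R,\ (\log|h-\Phi^*|)^-\}.
\]
By Tanaka's formula and Eq.~\ref{vh}, the mean local time of $h$ at any level is
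at most $C\mathcal{K}$. The occupation formula then gives
$\E\int_0^1v^2[(\log|h-\Phi^*|)^-]^2dt\le C\mathcal{K}$, and consequently
$\E\int_0^1\mathbf{1}_J|v\Psi|\,dt\le C\mathcal{K}$. At the times $0$ and $1$ we
have $\E\,\mathbf{1}_J|\Psi|\le C(\log R+\mathcal{K})$, because
$\sup_t|v_t|\le\int_0^1(|v|+|u|)dt+CR+C\sup_t|B_t|$.

Now take a cutoff $0\le\chi(s)\le1$ supported in $J$, equal to one on the part
of $J$ where $\epsilon''\le-4\nu^2$, and with $|\chi'|\le CR/\nu^2$. It\^o's
formula for $\chi\Psi$ yields
\[
\nu^2\,\E\int_0^1\chi(s_t)\,dt\le C(\mathcal{K}R/\nu+\nu\log R).
\]
Summing over the arcs and over $\nu=2^jR^{1/3}\le CR^{1/2}$, $j\ge0$, we obtain
Eq.~\ref{negative}.

The second statement concerns the states in which, for some walker and with
$\kappa=R^{1/3}$,
\begin{equation}
|p|\le K,\qquad|\Phi'(s)|\le K\kappa,\qquad|\Phi''(s)|\le K\kappa^2,\qquad
|\Phi'''(s)|\ge\kappa^3/K .
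\label{fold}
\end{equation}
\emph{For each $K$ there is a time $S$ such that, uniformly over these states,}
\begin{equation}
\E\int_0^{S+1}|p_t|^2dt\to\infty\qquad\text{\emph{as }}R\to\infty .
\label{escape}
\end{equation}
By reflection we may assume $\Phi'''(s_0)>0$. Put $y=\kappa(s-s_0)$,
$\Theta(y)=\Phi(s)-\Phi(s_0)$ and $e=v^2/2+\Theta(y)$. The Taylor cubic
$\Theta_0$ of $\Theta$ lies in a compact family of cubics with positive leading
coefficient, and $|\Theta''''|\le C/\kappa$. Choose $e_1>K^2$ exceeding by one
the moduli of the critical values of all these cubics, and $y_1$ such that
$\pm\Theta_0(y)\ge e_1+1$ for $\pm y\ge y_1$. Let $\sigma$ be the first time at
which $|e|=e_1$ or $|y|=y_1$, and let $S=4e_1/\gamma$.

Let $\PP^0$ be the law in which the force $u$ is switched off until
$\min(\sigma,S)$. Under this law $e$ has drift $\gamma$, so that
$\gamma\,\E^0\min(\sigma,S)\le2e_1$ and $\PP^0(\sigma\le S)\ge1/2$. Before
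$\sigma$ the velocity is bounded, and the other components of this walker's $p$
solve linear equations driven by $v$ and by the noise. The relative entropy is
therefore bounded, and Eq.~\ref{entropy} gives $\PP(\sigma\le S)\ge c$.

At time $\sigma$ either $|e|=e_1$, or $y=-y_1$ and $v<0$. In both cases the
Newtonian orbit in the potential $\Theta_0$ runs to $y=-\infty$. Fix any
$\Lambda$, and stop the process at time $\sigma+1$ or when
$\int_\sigma^t|p|^2dt'$ reaches $\Lambda$, whichever comes first. Until then
$\int_\sigma^tu^2dt'$ and $\sup|e|$ are bounded in probability. On the time
scale $1/\kappa$ the effects of $u$ and of the noise tend to zero. So, unless it
is stopped, the walker follows the Newtonian orbit past any fixed level $-y_2$
with probability tending to one.

If $y_2$ is large and $\delta$ is small, $\Theta(y)\le-c|y|^3$ for
$-\delta\kappa\le y\le-y_2$. With probability as close to one as we wish, we
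then have $v^2=2(e-\Theta)\ge c|y|^3$ in this range. The walker crosses it
without turning, in a time $O(1/\kappa)$, and accumulates
$\int v^2dt=\kappa^{-1}\int|v|\,|dy|\ge c\kappa^{3/2}$, which exceeds $\Lambda$
for large $R$. Hence, given $\sigma\le S$, the level $\Lambda$ is reached with
probability tending to one. Since $\Lambda$ is arbitrary, Eq.~\ref{escape}
follows.

For the third statement we follow the process over the time
$T=\lceil\theta R/\omega\rceil$, in which the potential changes by a finite
fraction. If $\theta$ is a small enough constant, $R/2\le R_t\le2R$ for all
$t\le2T$ unless the number of hills exceeds twice its mean. That event is absent
for $\tau=0$, and otherwise has probability at most $e^{-cT}$. Since $R\le CT$,
it is negligible in all the estimates below. Equation~\ref{GH} gives the energy
balance
\begin{equation}
\E\int_0^{2T}|p_t|^2dt\le C(|p|^2+T).
\label{balance}
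\end{equation}
We claim that \emph{for each $K$, uniformly over $|p|^2\le KR$ and
$\omega\le\omega_0$,}
\begin{equation}
\frac{1}{TR^{2/3}}\,\E\int_0^T\sum_i|\epsilon_t''(s_t^i)|\,dt\to\infty
\qquad\text{\emph{as }}R\to\infty .
\label{positive}
\end{equation}

Suppose that the left side stays bounded along a sequence, and observe any one
walker at a time drawn uniformly from $[0,T]$. Then $p_t$ and
$\Phi_t''(s_t)/\kappa^2$ are bounded in probability. The same is true of
$x=\Phi_t'(s_t)/\kappa$. To see this, take any smooth compactly supported
$\chi\ge0$, keep $\kappa$ fixed, and consider the bounded function
$f=-\chi(\Phi''/\kappa^2)\arctan x\,\arctan v$. As long as $R_t\le2R$,
\[
\G f\ge\kappa\,\chi\,\frac{x\arctan x}{1+v^2}-C_\chi\kappa(1+|p|),
\]
so the average of $\chi x\arctan x/(1+v^2)$ is bounded. On the other hand,
Eqs.~\ref{escape} and \ref{balance} and the Markov property imply that the
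probability of Eq.~\ref{fold} tends to zero, for every value of the constant in
that equation. It follows that $\Phi_t'''(s_t)/R\to0$ in probability.

We pass to a fluid limit, a device borrowed from queueing theory \cite{dai}. For
$0\le t\le1$ put $\phi_t=\epsilon_{tT}/R$ and $m_t=\sum_i\delta_{s^i_{tT}}$. The
martingale part of $\phi$ has variance $O(1/R)$, and we have just shown that
$\int dt\int(|\phi_t''|+|\phi_t'''|)\,dm_t\to0$ in probability. We select sample
paths along which both quantities tend to zero, and extract a convergent
subsequence. The limit is a Lipschitz curve $\phi_t\neq0$ in $\mathcal{E}$ and a
family of measures $m_t$ of mass $N_w$ such that, for almost every $t$,
\begin{equation}
\dot\phi_t=\theta\int g(\cdot,x)\,m_t(dx),\qquad
\phi_t''=\phi_t'''=0\ \text{ on the support of }m_t .
\label{fluid}
\end{equation}

These conditions are contradictory. For $2\le j\le2n_0$, let $Z_j$ be the set of
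pairs $(t,x)$ such that $\phi_t''$ has a zero of order exactly $j$ at $x$. Its
isolated points are countable. Take any other point $(t,x)$ at which
$\dot\phi_t$ exists, and distinct points $(t_n,x_n)\to(t,x)$ in $Z_j$. The
derivative $\phi^{(j+1)}$ vanishes at all these points and
$\phi_t^{(j+2)}(x)\neq0$, so $|x_n-x|\le C|t_n-t|$. Since the zero is multiple,
\[
0=\phi_{t_n}''(x_n)=(t_n-t)\,\dot\phi_t''(x)+o(t_n-t).
\]
Thus, for almost every $t$, $\dot\phi_t''$ vanishes on the support of $m_t$, and
\[
0=\int\dot\phi_t''\,dm_t=-\theta\sum_k\lambda_kg_k\Big(\int a_k\,dm_t\Big)^2 .
\]
So $m_t$ annihilates $\mathcal{E}$. But $\phi_t''$ has at most $n_0$ multiple
zeros $x_l$. The polynomial $\prod_l[1-\cos(x-x_l)]$ has degree at most $n_0$,
and it is even if $\phi_t$ is. It is therefore a positive constant plus an
element of $\mathcal{E}$, and its integral against $m_t$ is positive. This is
impossible, since it vanishes on the support of $m_t$. Equation~\ref{positive}
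is proved.

We can now complete case (b). Put $X=|p|^2/R$, write
$-\epsilon''=2(\epsilon'')^--|\epsilon''|$ in Eq.~\ref{GR}, and apply
Eq.~\ref{negative} to each unit interval of time. Together with
Eqs.~\ref{balance} and \ref{positive}, this gives the first of the bounds
\begin{align*}
\E R_T^q-R^q&\le R^{q-1/3}\big[C_*(1+X)-K\mathbf{1}_{X\le K}\big],\\
\E\big[R_T^{q-4/3}|p_T|^2\big]&\le R^{q-1/3}(C_*+X/2).
\end{align*}
The second follows from the Cauchy-Schwarz inequality and Eq.~\ref{GW}, which
gives $(\E W_T^2)^{1/2}\le e^{-cT}W+CR$. Here $C_*$ does not depend on $K$, and
both bounds hold for $R$ above a threshold that does. We choose
$K=2C_*^2+3C_*+1$ and
\[
U=R^q+2(C_*+1)R^{q-4/3}|p|^2 .
\]
Then $\E U(\xi_T)-U\le-R^{q-1/3}$, which implies Eq.~\ref{drift} because
$\omega T\le CR$. Below the threshold we take for $T$ a large constant. The same
use of Eq.~\ref{GW} gives $\E U(\xi_T)\le U/2+C$, and so Eq.~\ref{drift} holds
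when $|p|$ is large. The stability estimate is established in both cases.

To deduce ergodicity we need an irreducibility property. Consider the free
process, in which the hills are deposited but the force $\nabla\Phi$ is deleted
from Eq.~\ref{gle}. We show that there is a nonzero measure $m_0$ such that, for
each compact set of initial states and each sufficiently large integer $n$, its
law at time $n$ dominates a fixed positive multiple of $m_0$. In this step
$\omega$ is fixed.

Let $\tau>0$. The sum of the hills centered on a fine regular grid is zero. Its
differential with respect to the centers is onto $\mathcal{E}$, since an element
of $\mathcal{E}$ whose gradient vanishes on the grid is zero. With independent
uniform centers, the law of this sum therefore dominates a multiple of Lebesgue
measure near zero, and a sum of enough such blocks does so on any given ball.
The positions of a free walker at separated times, together with a final value
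of $z$ in a bounded set, have a joint density that is bounded below.
Conditioning on the clocks gives the assertion.

Let $\tau=0$. The noise directions and their brackets with the drift span the
$z$ directions. Further brackets give all the derivatives of $g(\cdot,x)$ in
$x$, which span $\mathcal{E}$ by analyticity. By H\"ormander's theorem there is
a smooth transition density, and at time one it is bounded below on some product
$O\times O'$ of open sets. Every element of $\mathcal{E}$ equals
$\omega\int g(\cdot,x)\rho(x)dx$ for a positive $\rho$ of any sufficiently large
mass. Smooth controlled paths can approximate the occupation density $\rho$ and
end at any $z$. By the support theorem $O$ is reached at each large time with
positive probability, which is uniform on compact sets by lower semicontinuity.
This again gives the assertion.

By Eq.~\ref{entropy}, the true process also reaches each set of positive $m_0$
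measure at each large integer time, with a probability bounded below on a given
compact set. The chain $(\xi_n)$ is thus irreducible and aperiodic. Its state
space is a countable union of small sets \cite{mt}, one of which has positive
$m_0$ measure, and so every compact set is small.

Let $\sigma_{\mathcal{C}}\ge0$ be the time at which this chain first enters
$\mathcal{C}$. Iterating Eq.~\ref{drift} bounds
$\E\sum_{n<\sigma_{\mathcal{C}}}R_n^{q-2}$ by $CW^q/\omega$. Equation~\ref{GW}
gives $\E W_1^{q-2}\le e^{-c}W^{q-2}+CR^{q-2}$, and hence
\begin{equation}
Y(\xi):=\E\sum_{n=0}^{\sigma_{\mathcal{C}}}W_n^{q-2}\le CW^q/\omega .
\label{excursion}
\end{equation}
At fixed $\omega$ it follows that
$\E Y(\xi_1)\le Y-c'Y^\alpha+C'\mathbf{1}_{\mathcal{C}}$, with $\alpha=1-2/q$
and $c'>0$. We apply Theorem 3.6 of Jarner and Roberts \cite{jr}. It states that
an irreducible aperiodic chain which satisfies this inequality, with $Y\ge1$ and
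$\mathcal{C}$ small, converges from every point to a stationary distribution,
with an error $o(n^{1-\beta})$ uniformly over $|f|\le Y^{1-\beta(1-\alpha)}$, for
each $1\le\beta\le1/(1-\alpha)$.

We take $\beta=q/4$, note that $Y\ge W^{q-2}$, and let $q$ be arbitrarily large.
This gives a unique stationary distribution for the chain, with finite moments,
and the first part of Eq.~\ref{main} at integer times. By uniqueness $\bar P$ is
stationary in continuous time too, and Eq.~\ref{GW} extends the convergence to
all times. The second part of Eq.~\ref{main} holds under $\bar P$ by the ergodic
theorem. Its probability is a bounded harmonic function of the initial state,
and so it equals one everywhere by the first part. This completes the proof of
the main result. For later use we note that Kac's formula and
Eq.~\ref{excursion} give, for every $q$,
\begin{equation}
\langle W^q\rangle\le C/\omega .
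\label{crude}
\end{equation}

We turn to the accuracy of a single run, and assume Eq.~\ref{repr} from now on.
In the absence of forces, and with $p$ in equilibrium, the displacement of each
CV in a time $t$ is Gaussian with variance
\[
\Sigma(t)=2D_0t+2\int_0^t(t-t')\,b\cdot e^{-At'}b'\,dt' .
\]
This grows as $2Dt$, where $D=D_0+b\cdot A^{-1}b'>0$ is the diffusion
coefficient. Our second result is that \emph{as $\omega\to0$ at fixed $\tau$ and
$N_w$,
\begin{equation}
\langle\epsilon^2(x)\rangle=\omega\sum_kg_kT_ka_k^2(x)+O(\omega^{3/2}),\qquad
T_k=\frac\tau2+\int_0^\infty e^{-\lambda_k\Sigma(t)/2}dt .
\label{error}
\end{equation}
More generally, let $\eta_k=\epsilon_k/\sqrt\omega$, and let $\mathcal{N}$ be
the law of independent centered Gaussians with variances $g_kT_k$. For every
polynomial $\pi(\eta)$ and every trigonometric polynomial $f$ of the positions,}
\begin{equation}
\langle\pi(\eta)f(s)\rangle=\mathcal{N}(\pi)\int f\,ds+O(\sqrt\omega).
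\label{gauss}
\end{equation}
A variance of this form is what the theory of stochastic approximation leads one
to expect, and we use its method of perturbed test functions \cite{ky}. The
uniformity in $\omega$ of the stability estimate is what allows us to apply the
method in the stationary state.

We first show that the error is concentrated near zero, in the sense that for
all $\delta>0$ and $n$
\begin{equation}
\bar P(\|\epsilon\|>\delta)=O(\omega^n).
\label{conc}
\end{equation}
Let $P_t^\epsilon=e^{tL_\epsilon}$, with $\epsilon$ in a bounded set. We have
$P_1^\epsilon W\le e^{-c}W+C$. Comparison with free motion through
Eq.~\ref{entropy} shows that the laws at time one from any two points of a
sublevel set of $W$ have an overlap bounded below. These are the hypotheses of
Harris' theorem (Theorem 1.5 of Ref.~\cite{hms}). It gives geometric convergence
of $P_n^\epsilon$ to $\mu_\epsilon$ in the norm $\sup|f|/(1+|p|^2)$, with
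constants that depend only on those bounds.

A change of the force of root mean square size $\delta'$ costs an entropy
$O(\delta'^2)$ in unit time. By the resulting bound on the Hellinger distance
and by Eq.~\ref{GW} with $q=2$, it changes the average of a function of unit
norm by $O(\delta'W)$. Thus $P_t^\epsilon$ is Lipschitz in $\epsilon$ for
$t\le1$, and it describes the true motion of $z$ up to $O(\omega W)$.

Put $Q=\frac12\sum_k\epsilon_k^2/g_k$, whose derivative in the direction
$g(\cdot,x)$ is $\epsilon(x)$. Let $I$ and $I'$ be compact intervals in
$(0,\infty)$, and let $\chi\ge0$ be smooth, equal to one on $I$ and supported in
the interior of $I'$. Define
\[
f_\epsilon=\chi(Q)\int_0^1P_t^\epsilon\Big[\sum_i\epsilon(s^i)\Big]dt .
\]
Since $\int\epsilon\,e^{-\epsilon}ds=\int\epsilon\,(e^{-\epsilon}-1)ds<0$ for
$\epsilon\neq0$, we have $\mu_\epsilon(f_\epsilon)\le-c\chi(Q)$. Let
$\psi_\epsilon$ be the solution of
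$(1-P_1^\epsilon)\psi_\epsilon=f_\epsilon-\mu_\epsilon(f_\epsilon)$ that
vanishes at a fixed point $z_0$. It is zero when $\chi(Q)=0$, and by the
resolvent identity it is Lipschitz in $\epsilon$ in the weighted norm.

If $Q\in I'$, the mean increment of $\int_0^Q\chi+\omega\psi_\epsilon(z)$ in
unit time is then $\omega\mu_\epsilon(f_\epsilon)+O(\omega^2W)$. If $Q\notin I'$
it is $O(\omega^nW)$ for every $n$, since the increment vanishes unless the
number of hills is at least $c/\omega$. Stationarity gives
\[
\bar P(Q\in I)\le C\omega\langle W\mathbf{1}_{Q\in I'}\rangle+O(\omega^n).
\]
By H\"older's inequality and Eq.~\ref{crude} with large $q$, a bound
$O(\omega^a)$ valid for all such intervals improves to $O(\omega^{a+1/2})$. So
it holds for every $a$.

To treat large $Q$, take $q=4$ and choose $K$ such that $Q<K$ on $\mathcal{C}$.
Decomposing the stationary chain at its last upward crossing of $K$, we obtain
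from Eq.~\ref{excursion}
\[
\bar P(Q>K)\le C\omega^{-1}\,\E_{\bar P}\big[W_1^4\mathbf{1}_{Q_0\le K<Q_1}\big].
\]
A crossing requires either $K/2\le Q_0\le K$ or at least $c/\omega$ hills, and
so its probability is $O(\omega^n)$ for every $n$. With Eq.~\ref{crude} this
proves Eq.~\ref{conc}. It follows that
$\langle R^q\mathbf{1}_{\|\epsilon\|>\delta}\rangle=O(\omega^n)$ and, by
Eq.~\ref{GW}, that $\langle W^q\rangle\le C$.

In the variables $\eta$, with $\partial_k=\partial/\partial\eta_k$ and
$\ell_k=L_{a_k}-L_0$, the generator acts on polynomials as
$\G=L_0+\sqrt\omega\,\G_1+\omega\G_2+\cdots$, where
\[
\G_1=\sum_k\Big[\eta_k\ell_k+g_k\sum_ia_k(s^i)\partial_k\Big],\qquad
\G_2=\frac\tau2\sum_i\Big[\sum_kg_ka_k(s^i)\partial_k\Big]^2 .
\]
The operator $L_0$ can be inverted explicitly. The semigroup $P_t^0$ maps a
plane wave $e^{i(l\cdot s+\zeta\cdot p)}$ to a multiple of
$e^{i(l\cdot s+\zeta_t\cdot p)}$, with $\zeta_t$ bounded. If $l\neq0$ the factor
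decays exponentially, because $D>0$. If $l=0$, then $\zeta_t$ tends to zero and
the factor to its limit, both exponentially. Hence
$\psi_k=\int_0^\infty P_t^0[\sum_ia_k(s^i)]dt$ is an absolutely convergent
superposition of plane waves with bounded wave vectors. For any such
superposition $f$, the equation $-L_0\psi=f-\mu_0(f)$ has a solution with
bounded derivatives.

Let $\pi$ have degree $j$. We put $\pi_1=\sum_kg_k\psi_k\partial_k\pi$, so that
$L_0\pi_1+\G_1\pi=0$, and we solve
\[
-L_0\pi_2=\G_1\pi_1+\G_2\pi-\mathcal{A}\pi,\qquad
\mathcal{A}\pi=\mu_0(\G_1\pi_1+\G_2\pi).
\]
Differentiating $\mu_\epsilon(L_\epsilon\psi_k)=0$ at $\epsilon=0$ gives
$\mu_0(\ell_{k'}\psi_k)=-N_w\delta_{kk'}$. For one walker we also have
$\mu_0(a_{k'}P_t^0a_k)=\delta_{kk'}e^{-\lambda_k\Sigma(t)/2}$. Therefore
\[
\mathcal{A}=N_w\sum_k\big(-g_k\eta_k\partial_k+g_k^2T_k\partial_k^2\big),
\]
which is an Ornstein-Uhlenbeck generator with stationary law $\mathcal{N}$. The
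function $\G(\pi+\sqrt\omega\pi_1+\omega\pi_2)$ has zero average, and it differs
from $\omega\mathcal{A}\pi$ by at most
$C\omega^{3/2}[(1+|\eta|)^{j+1}+(1+|\eta|)^{j-1}|p|]$. Since the moments of $p$
are bounded,
\begin{equation}
|\langle\mathcal{A}\pi\rangle|\le C\sqrt\omega\,\big(1+\langle|\eta|^{j+1}\rangle\big).
\label{stein}
\end{equation}

For $\pi=|\eta|^j$ with $j$ even, $\mathcal{A}\pi\le C-c|\eta|^j$. By
Eq.~\ref{conc}, the right side of Eq.~\ref{stein} is at most
$C\delta\langle|\eta|^j\rangle+C_\delta$ for every $\delta>0$. So all the
moments of $\eta$ are bounded, and $\langle\mathcal{A}\pi\rangle=O(\sqrt\omega)$
for every $\pi$. The Hermite expansion shows that each polynomial with zero mean
under $\mathcal{N}$ has the form $\mathcal{A}\pi$. This proves Eq.~\ref{gauss}
for $f=1$, and with it Eq.~\ref{error}. The general case follows from
$\langle\G(\pi\psi)\rangle=0$ with $-L_0\psi=f-\int f\,ds$.

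It is useful to compare Eq.~\ref{error} with the overdamped result. For
$\Sigma(t)=2Dt$ and $\tau=0$ we have $T_k=1/(D\lambda_k)$, which is the
expression of Ref.~\cite{blp}. For the ordinary Langevin equation with friction
rate $\gamma$, $\Sigma(t)=2D[t-(1-e^{-\gamma t})/\gamma]$, and the integral is
an incomplete gamma function:
\begin{equation}
T_k=\frac\tau2+\frac1{D\lambda_k}
\Big[1+\frac{x}{x+1}+\frac{x^2}{(x+1)(x+2)}+\cdots\Big],\qquad
x=\frac{D\lambda_k}{\gamma}.
\end{equation}
At a given diffusion coefficient, the overdamped formula thus underestimates the
leading error in every mode. The discrepancy is large for wavelengths shorter
than the mean free path $\sqrt{D/\gamma}$. The leading term remains independent
of the number of walkers.

Finally, we show that translation invariance cannot be dropped from
Eq.~\ref{unbiased}. Take one overdamped walker, so that $b=b'=0$ and
$T_j=1/(D_0\lambda_j)+\tau/2$. Stationarity of $\epsilon_k$ and of $a_k(s)$
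gives $\langle a_k(s)\rangle=0$ and
$\langle\nabla\epsilon(s)\cdot\nabla a_k(s)\rangle=0$. For fixed $k$ we write
$\nabla a_j\cdot\nabla a_k=\lambda_k\delta_{jk}-\Delta u_j$, and find
$\lambda_k\langle\epsilon_k\rangle=\sum_j\langle\epsilon_j\Delta u_j\rangle$.
Stationarity of $\epsilon_ju_j(s)$ and Eq.~\ref{gauss} give
\[
\langle\epsilon_j\Delta u_j\rangle
=\langle\epsilon_j\nabla\epsilon\cdot\nabla u_j\rangle
-\frac{\omega g_j}{D_0}\langle a_ju_j\rangle
=\frac w2\,g_j\lambda_j\int a_ju_j\,ds+O(\omega^{3/2}).
\]
Since $\lambda_j\int a_ju_j\,ds=\frac12\lambda_k\int a_j^2a_k\,ds$, we conclude
that
\begin{equation}
\langle\epsilon_k\rangle=\frac w4\int g(s,s)a_k(s)\,ds+O(\omega^{3/2}).
\label{walls}
\end{equation}
With $a_k=\sqrt2\cos ks$, folding the circle gives the interval with reflecting
walls and reflected hills considered in Ref.~\cite{blp}. There Eq.~\ref{walls}
becomes
$\langle\epsilon(x)\rangle=\frac w4\sum_{2k\le n_0}g_k\cos2kx+O(\omega^{3/2})$.
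For $n_0\ge2$ the absence of bias found in that geometry is therefore lost when
small finite hills replace continuous deposition.

In conclusion, for periodic CVs the exactness of metadynamics requires neither
strong friction nor infinitesimal hills. It follows from stability, which we
have proved in the presence of inertia and memory, and from a symmetry of the
equations for the error. For slow deposition the accuracy is determined by the
mean square displacement of the free motion and by the spacing of the hills. The
proof assumes a friction that does not depend on the position. It does not cover
kernels with infinitely many modes, such as untruncated Gaussians, hills added
at equally spaced times, or purely inertial motion in more than one CV.

\end{document}
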